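# Approximate Liftings of Whole Trajectories: A Computable Safety Metric for Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Temporally extended (TE) metrics certify that one state of a Markov decision process (MDP) can stand in for another, by coupling the two one step at a time. They are discontinuous, and their authors proposed approximate couplings from differential privacy as a remedy. We take this proposal to the level of whole trajectories: every policy must be matched by some policy, and probabilities may be distorted by a factor $2^{\kappa T}$ over $T$ steps. The least rate $\kappa$ is exactly the worst-case loss in transferring objectives between the states. It yields a pseudometric that is at most the TE metric and is continuous when the transition supports are fixed.

The rate is a supremum over all horizons, without discounting, and its analogues with no slack or with horizon-independent slack are known to be undecidable. We prove that it is nevertheless computable to any precision for every finite MDP with rational data. With $n$ states and nonzero probabilities at least $2^{-B}$, horizons up to $(2^{n^2}B/\beta)^{O(n^2)}$ determine it to within $\beta$. With $1/\beta$ in unary and an arbitrary base relation, approximating the rate is NEXP-complete for MDPs and PSPACE-complete for Markov chains. The main tool is a shrinking theorem for min-plus matrix products, with a singly exponential bound.

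## 1 Introduction

An abstraction is safe when whatever can be achieved in the abstract model can also be achieved, up to a small error, in the real one. Amortila, Bellemare, Panangaden and Precup (2019) approached this requirement through couplings. Their temporally extended metric is the least $\varepsilon$ for which two states can be coupled, step by step, so that they stay $\varepsilon$-close forever. They observed that it jumps under arbitrarily small changes of the transition probabilities, and suggested the approximate couplings of differential privacy (Barthe et al. 2016) as a way forward.

A step-by-step coupling, exact or approximate, is only a sufficient condition for safety. This paper studies the guarantee itself:

> For every horizon $T$, any specification that can be met from $s$ with probability $p$ can be met from $t$, up to tolerance $\varepsilon$, with probability at least $2^{-\kappa T}p$.

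We require the same of real-valued objectives. The number $\kappa$ is the extra failure rate per step caused by replacing $s$ with $t$. Can the least such $\kappa$ be computed?

There are reasons to expect not. With exact matching of labels, $\kappa=0$ is essentially trace refinement of MDPs, which is undecidable (Fijalkow, Kiefer, and Shirmohammadi 2016). If $2^{\kappa T}$ is replaced by a constant, as in ordinary differential privacy, the best constant cannot even be approximated for labelled Markov chains (Chistikov et al. 2020).

Much of the literature on approximate bisimulation uses additive slack and step-by-step certificates instead (Desharnais, Laviolette, and Tracol 2008; Haesaert, Soudjani, and Abate 2017; Spork et al. 2024). An additive slack of $\kappa T$ says nothing after $1/\kappa$ steps, and nothing about rare events. The multiplicative guarantee constrains every event at every horizon, so it is not evident that any finite computation can establish it.

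Our main result is that an explicit finite horizon determines $\kappa$ to any given accuracy, in every finite MDP. No mixing, positivity or discounting is assumed. We then determine the complexity of the approximation problem, both for MDPs and for Markov chains.

The closest technical precedent is the approximate comparison of distance automata by Colcombet and Daviaud (2013), which uses the factorization forests of Simon (1990). We owe to it the idea of rescaling a weighted word along its idempotent factors. Two things are added here. The first is a reduction from controlled stochastic processes, with arbitrary relations and specifications, to min-plus products. The second is a singly exponential bound on word length, which improves the exponential-space bound we know from that work to polynomial space for growth rates. It uses the discovery of Jecker (2021) that chains of idempotent Boolean matrices have only quadratic length. Gimbert, Mascle, and Totzke (2025) have also used that fact to obtain shallow factorizations.

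Section 2 gives background. Section 3 defines approximate liftings of trajectories, and Section 4 defines the resulting metric. Section 5 states the main results, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2 Background

Fix a finite MDP with states $\mathcal S$, actions $\mathcal A$, transition distributions $p_a(s)$, rewards $r(s,a)$ and discount $\gamma<1$. Let $n=|\mathcal S|\ge2$. Let $B\ge1$ be an integer such that every nonzero transition probability is at least $2^{-B}$. Logarithms are in base 2.

**Definition 2.1** (TE metric; Amortila et al. 2019)**.** Let $\delta$ be a pseudometric on $\mathcal S$. The *TE metric* $d^\delta_\tau(s,t)$ is the least $\varepsilon$ for which $(s,t)$ lies in a relation $\mathcal U$ such that $x\,\mathcal U\,y$ implies:

1. $\delta(x,y)\le\varepsilon$, and
2. for every $a$, some coupling of $p_a(x)$ and $p_a(y)$ is supported on $\mathcal U$.

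The standard base metric is $\rho(x,y)=\max_a|r(x,a)-r(y,a)|$.

A *step* is an element of $Z=\mathcal A\times\mathcal S$: an action and the state it led to. A *trajectory* is a word $x\in Z^T$, and $\mathrm{end}(x)$ is its last state. Policies may be randomized and history-dependent, and $P^\pi_s$ is the law of the trajectory from $s$ under $\pi$. A trajectory is *feasible* from $s$ if some policy gives it positive probability.

An *objective* is a function $F:Z^T\to[0,\infty)$. Its value is

$$V_s(F)=\max_\pi\sum_x P_s^\pi(x)F(x).$$

For an event $E\subseteq Z^T$ we write $V_s(E)=V_s(\mathbf 1_E)$. We put $F_x(x')=F(xx')$ and $E_x=\{x':x x'\in E\}$. We use three elementary facts.

- **(V1)** $V_s$ is monotone, positively homogeneous and subadditive.
- **(V2)** $V_s(F)=V_s\big(x\mapsto V_{\mathrm{end}(x)}(F_x)\big)$, where $x$ ranges over prefixes of any fixed length.
- **(V3)** $V_s(F)\ge2^{-BT}F(x)$ for every $x$ feasible from $s$.

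## 3 Approximate Liftings of Trajectories

Let $\mathcal R\subseteq Z\times Z$ be any relation. It may or may not require actions to agree. Trajectories of equal length are *related*, written $x\mathcal Ry$, if they are related at every step. Define

$$F^{\mathcal R}(y)=\max\{F(x):x\mathcal Ry\},\qquad \mathcal R(E)=\{y:x\mathcal Ry\text{ for some }x\in E\},$$

with $\max\emptyset=0$. Thus $F^{\mathcal R}$ is the objective $F$ with the tolerance allowed by $\mathcal R$.

**Definition 3.1** (Lifting rate)**.** The *loss* at horizon $T$ and the *lifting rate* are

$$\Lambda_T(s,t)=\sup_{F:\,V_s(F)>0}\ \log\frac{V_s(F)}{V_t(F^{\mathcal R})},\qquad \kappa_{\mathcal R}(s,t)=\sup_{T\ge1}\frac{\Lambda_T(s,t)}{T},$$

where $F$ ranges over objectives on $Z^T$, and a zero denominator gives $\infty$.

Taking $F=1$ shows that $\Lambda_T\ge0$. The name is justified by the following version, with policies, of the approximate Strassen theorem of Barthe et al. (2017).

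**Theorem 3.1.** For finite $\ell$, we have $\Lambda_T(s,t)\le\ell$ if and only if the following holds. For every policy $\pi$ there are a policy $\pi'$ and a distribution on related pairs of length-$T$ trajectories, whose first marginal is $P_s^\pi$ and whose second marginal is at most $2^\ell P_t^{\pi'}$ pointwise.

These couplings need not be Markovian, and they may look arbitrarily far ahead.

## 4 The Trajectory Metric

Given a base pseudometric $\delta$, let $\mathcal R_\varepsilon$ relate $(a,x)$ to $(b,y)$ when $a=b$ and $\delta(x,y)\le\varepsilon$. Write $\kappa_\varepsilon$ for its lifting rate.

**Definition 4.1** (Trajectory metric)**.** The distance $d_*^\delta(s,t)$ is the least $\varepsilon\ge\delta(s,t)$ such that $\kappa_\varepsilon(s,t)\le\varepsilon$ and $\kappa_\varepsilon(t,s)\le\varepsilon$.

Equivalently,

$$d_*^\delta(s,t)=\min_\theta\ \max\{\theta,\ \kappa_\theta(s,t),\ \kappa_\theta(t,s)\},\tag{1}$$

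where $\theta$ ranges over the finitely many values of $\delta$ that are at least $\delta(s,t)$.

**Theorem 4.1.**

1. $d_*^\delta$ is a pseudometric, and $d_*^\delta\le d_\tau^\delta$.
2. If every transition probability changes by a factor in $[2^{-\eta},2^\eta]$, then $d_*^\delta$ changes by at most $2\eta$.
3. If rewards lie in $[0,1]$, then for every $T\ge1$ the optimal discounted values satisfy
$$|V^*(s)-V^*(t)|\le\frac{(T+1)\,d^\rho_*(s,t)+\gamma^T}{1-\gamma}.$$

**A simple example** Take two absorbing states with rewards 0 and 1, and give all other states reward 0. Suppose $s$ and $t$ are absorbed in one step, reaching reward 1 with probabilities $1/3$ and $1/3+\eta$. Then $d^\rho_\tau(s,t)=1$ for every small $\eta>0$, while $d^\rho_*(s,t)\to0$ as $\eta\to0$.

Now suppose instead that both are absorbed after two steps according to a fair coin, which $t$ tosses at the first step and $s$ at the second. The reward sequences have the same law, so $d_*^\rho(s,t)=0$. Yet $d^\rho_\tau(s,t)=1$, and no finite multiplicative slack in the one-step couplings changes this.

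## 5 Computing the Metric

### 5.1 A Finite Horizon Suffices

Each finite horizon gives a lower bound on the lifting rate. The main theorem supplies the matching upper bound.

**Theorem 5.1.** Let $0<\beta\le1$ and $H(\beta)=(2^{20n^2}B/\beta)^{50n^2}$. For every finite MDP, every relation $\mathcal R$ and all states $s,t$,

$$\kappa_{\mathcal R}(s,t)\le\max_{T\le H(\beta)}\frac{\Lambda_T(s,t)}{T}+\beta .$$

The difficulty is that couplings of short trajectories cannot simply be concatenated. Which partner suits a prefix can depend on the distant future. We therefore argue with objectives. A bad objective at horizon $T$ is first replaced by a product of events on blocks of length logarithmic in $T$. The loss of that product is described by a word of min-plus matrices. We then shrink the word and repeat.

To state the shrinking step, let each letter of an alphabet carry an $N\times N$ matrix with entries in $[0,1]\cup\{\infty\}$, where $N\ge2$. For a word $w$, let $M_w$ be the min-plus product of its matrices, so that $M_{uv}(p,q)=\min_z(M_u(p,z)+M_v(z,q))$. The *pattern* $\varphi(w)$ is the Boolean matrix that marks the finite entries of $M_w$.

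**Definition 5.1** (Shrinkable words)**.** A word $w$ is *$(\eta,C)$-shrinkable* if for every $\theta\in[0,1]$ there is a word $w'$ with $\varphi(w')=\varphi(w)$ such that, for $\Delta=\eta\theta|w|+C$,

$$|w'|\le\theta|w|+\Delta\qquad\text{and}\qquad M_{w'}\ge\theta M_w-\Delta\ \text{ on all finite entries.}$$

**Theorem 5.2.** For $0<\eta\le1$, every word is $(\eta,C)$-shrinkable with $C=(2^{4N^2}/\eta)^{3N^2}$.

The constant does not depend on the alphabet. This matters because our letters will be arbitrary sets of trajectories.

### 5.2 Complexity

An instance of *Gap-Rate* consists of a finite MDP with rational probabilities, a relation $\mathcal R$, states $s,t$, a rational $\kappa_0\ge0$, and a positive integer $1/\beta$ in unary. It is a yes-instance if $\kappa_{\mathcal R}(s,t)\ge\kappa_0+\beta$, and a no-instance if $\kappa_{\mathcal R}(s,t)\le\kappa_0$.

**Theorem 5.3.** Gap-Rate is NEXP-complete. For Markov chains ($|\mathcal A|=1$) it is PSPACE-complete.

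**Corollary 5.3.1.** For rational data, $d_*^\delta(s,t)$ can be computed to within $\beta$ in space exponential in the input size and $1/\beta$. For Markov chains polynomial space suffices, and it is PSPACE-hard to distinguish $d_*^\rho(s,t)\le1/2$ from $d_*^\rho(s,t)\ge1$.

### 5.3 Matrix Products

The *lower spectral radius* of a finite family of matrices is $\inf_w\|A_w\|^{1/|w|}$, taken over its nonempty ordinary products $A_w$, for any submultiplicative norm. For signed integer matrices it cannot be approximated (Tsitsiklis and Blondel 1997).

**Corollary 5.4.**

1. The lower spectral radius of a finite family of nonnegative rational matrices is computable to within any factor $2^\beta$.
2. Suppose a min-plus automaton with rational weights in $[0,1]$ assigns a finite value $f(w)$ to every nonempty word. Then $\sup_w f(w)/|w|$ can be computed to within $\beta$ in space polynomial in the input size and $\log(1/\beta)$.

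Computability in part 2 is due to Colcombet and Daviaud (2013), and our contribution is the space bound. Part 1 could also be derived from their theorem by grouping letters into blocks.

## 6 Discussion

Approximate couplings were proposed as a cure for discontinuity. Our results show that they also make the optimal transfer guarantee computable, over all policies, objectives and horizons.

Three limits should be noted. First, the metric compares trajectories, so its kernel can be coarser than bisimilarity. Second, our continuity statement holds only when the transition supports are fixed. For the distinct question of continuity of the bisimilarity distance, see Fatmi et al. (2026). Third, we do not obtain the efficient, model-free method that Amortila et al. hoped for. Indeed, Theorem 5.3 rules out a polynomial-time algorithm for the optimal rate with general relations, which gives a precise reason to use step-by-step certificates as upper bounds. We have not tried to optimize the exponent in Theorem 5.1.

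# A Proofs

## A.1 Liftings and the Metric

*Proof of Theorem 3.1.* Under a coupling supported on related pairs, $F(x)\le F^{\mathcal R}(y)$ almost surely. Taking expectations gives the "if" direction.

Conversely, suppose $\Lambda_T\le\ell$ and fix $\pi$. Indicator objectives show that every feasible $x$ has a related $y$. Consider the distributions on related pairs with first marginal $P_s^\pi$. Their second marginals form a nonempty compact convex set $\mathcal C$. The laws $P_t^{\pi'}$ also form a compact convex set.

If no member of $\mathcal C$ is dominated by some $2^\ell P_t^{\pi'}$, separation gives $G\ge0$ with $\min_{\nu\in\mathcal C}\langle\nu,G\rangle>2^\ell V_t(G)$. Put $F(x)=\min\{G(y):x\mathcal Ry\}$, or $0$ if there is no such $y$. The left side equals $\langle P_s^\pi,F\rangle\le V_s(F)$, and $F^{\mathcal R}\le G$. This contradicts $\Lambda_T\le\ell$. □

*Proof of Theorem 4.1.* 1. Let $\mathcal U$ be as in Definition 2.1, and let $\mathcal R=\mathcal R_\varepsilon$. We show by induction on $T$ that $x\,\mathcal U\,y$ implies $V_x(F)\le V_y(F^{\mathcal R})$. Take an optimal first action $a$ at $x$ and its coupling $\lambda$. On the support of $\lambda$ we have $(F_{(a,x')})^{\mathcal R}\le(F^{\mathcal R})_{(a,y')}$. Hence

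$$V_x(F)=\sum\lambda(x',y')V_{x'}(F_{(a,x')})\le\sum\lambda(x',y')V_{y'}\big((F^{\mathcal R})_{(a,y')}\big)\le V_y(F^{\mathcal R}).$$

The same applies to the converse of $\mathcal U$. So $d_*^\delta\le d_\tau^\delta$, and in particular $d_*^\delta(s,s)=0$. Symmetry is built into the definition. The triangle inequality follows from $(F^{\mathcal R_\varepsilon})^{\mathcal R_{\varepsilon'}}\le F^{\mathcal R_{\varepsilon+\varepsilon'}}$.

2. Every value at horizon $T$ changes by a factor of at most $2^{\eta T}$. So finite rates change by at most $2\eta$, and infinite rates stay infinite. Now apply (1).

3. Let $\varepsilon=d_*^\rho(s,t)$. Let $F$ and $G$ be the $T$-step discounted returns with initial states $s$ and $t$. Then $F^{\mathcal R_\varepsilon}\le G+\varepsilon/(1-\gamma)$, so

$$2^{-\varepsilon T}V_s(F)\le V_t(G)+\varepsilon/(1-\gamma).$$

Use $1-2^{-\varepsilon T}\le\varepsilon T$ and $V_s(F)\le1/(1-\gamma)$. Truncating the return costs at most $\gamma^T/(1-\gamma)$. Exchanging $s$ and $t$ finishes the proof. □

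## A.2 Shrinking Words

The patterns of all words form a monoid $\mathbf M$ of size at most $\sigma=2^{N^2}$. For $x\in\mathbf M$, fix a shortest word $\bar x$ with pattern $x$. Its length is less than $\sigma$. Write $x\preceq y$ if $x\in\mathbf My\mathbf M$.

We use two immediate facts without comment. Every word $w$ is $(0,|w|)$-shrinkable. Also, the concatenation of an $(\eta,C_1)$-shrinkable word and an $(\eta,C_2)$-shrinkable word is $(\eta,C_1+C_2)$-shrinkable.

An idempotent $e\in\mathbf M$ is a transitive relation. Call an index $p$ *recurrent* if $e(p,p)=1$. The recurrent indices split into *classes* under the relation $e(p,q)=e(q,p)=1$. Since $e=e^{N+2}$, a repeated index along a path shows that

$$e(p,q)=1\ \Longrightarrow\ e(p,z)=e(z,q)=1\text{ for some recurrent }z.\tag{2}$$

The *rank* of $e$ counts the ordered pairs of classes $(K,K')$ such that either $K=K'$ or $e$ has no edge from $K$ to $K'$. It lies in $\{0,\dots,N^2\}$. The first lemma is a form of Jecker's bound.

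**Lemma A.1.** If $e,f$ are idempotents and $f\preceq e$, then $\operatorname{rank}f\le\operatorname{rank}e$. If the ranks are equal, then $e\preceq f$.

*Proof.* Write $f=xey$, and choose $p_K$ in each class $K$ of $f$. By (2) there is an $e$-recurrent index $z_K$ with $(xe)(p_K,z_K)=(ey)(z_K,p_K)=1$. Thus $e(z_K,z_{K'})=1$ implies $f(p_K,p_{K'})=1$. So sending $K$ to the class of $z_K$ is injective, and it takes counted pairs to counted pairs. This proves the inequality.

If the ranks are equal, the $z_K$ represent all classes of $e$, and $e(z_K,z_{K'})=f(p_K,p_{K'})$ for all $K,K'$. Put $h=(ey)f(xe)$, and note that $(xe)h(ey)=f$. These two identities give

$$h(z_K,z_{K'})=f(p_K,p_{K'})=e(z_K,z_{K'}).$$

By (2), a matrix $m$ with $m=eme$ is determined by its entries on class representatives. Indeed, $m(p,q)=1$ exactly when $e(p,z)=m(z,z')=e(z',q)=1$ for some representatives $z,z'$. Hence $e=h\preceq f$. □

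In the next two lemmas, $0<\zeta\le1$, $C\ge\sigma$, and $e\in\mathbf M$ is an idempotent.

**Lemma A.2.** Let $u=u_1\cdots u_m$, where $u_i=\bar e\,x_i\,\bar e$ and $\varphi(x_i)=e$. Suppose each $u_i$ is $(\eta,C)$-shrinkable and has length at least $\sigma/\zeta$. Then $u$ is $(\eta+3\zeta,\ 9N^2C/\zeta)$-shrinkable.

*Proof.* For a class $K$ and a word $x$ of pattern $e$, put $c_K(x)=\min_{p,q\in K}M_x(p,q)$. An $e$-path between two indices of $K$ stays in $K$. Hence $c_K(xy)\ge c_K(x)+c_K(y)$ for words $x,y$ of pattern $e$. The word $\bar e$ connects any two indices of $K$ at cost at most $\sigma$, so

$$M_{u_i}(p,q)\le c_K(x_i)+2\sigma\le c_K(u_i)+2\zeta|u_i|\qquad(p,q\in K).\tag{3}$$

Start with the $u_i$ as segments. Repeatedly merge two adjacent segments whose total length is at most $\zeta|u|/N$. At most $2N/\zeta+1\le3N/\zeta$ segments remain. Call a segment *light* if its length is at most $\zeta|u|/N$. Every other segment is a single $u_i$.

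Fix $\theta$. Shrink each non-light segment with factor $\theta$. For a light segment $v=\prod_{i\in I}u_i$, consider the polytope of all $(\theta_i)\in[0,1]^I$ satisfying

$$\sum_i\theta_i|u_i|=\theta|v|,\qquad\sum_i\theta_ic_K(u_i)=\theta\sum_ic_K(u_i)\quad\text{for every class }K.$$

It is nonempty and has at most $N+1$ equality constraints. Choose a vertex, which has at most $N+1$ fractional coordinates. Delete $u_i$ if $\theta_i=0$, keep it if $\theta_i=1$, and otherwise shrink it with factor $\theta_i$. Prefix the result with $\bar e$ to obtain a word $v'$ of pattern $e$.

Put $\Delta_v=\eta\theta|v|+(N+2)C$. Then $|v'|\le\theta|v|+\Delta_v$. For $p,q$ in one class $K$, superadditivity and (3) give

$$M_{v'}(p,q)\ge\theta\sum_ic_K(u_i)-\Delta_v\ge\theta M_v(p,q)-2\zeta\theta|v|-\Delta_v.$$

For the other finite entries we use $M_{v'}(p,q)\ge0\ge\theta M_v(p,q)-\theta\zeta|u|/N$.

Let $u'$ be the concatenation of the new segments. Take an optimal path for a finite entry of $M_{u'}$, with indices $q_0,q_1,\dots$ at the segment boundaries. If $q_{j-1}$ and $q_j$ are not in one class, transitivity prevents $q_{j-1}$ from occurring again. So this happens at most $N$ times.

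Summing over the segments bounds the total error by

$$(\eta+3\zeta)\theta|u|+(3N/\zeta)(N+2)C.$$

The same quantity bounds $|u'|-\theta|u|$. □

**Lemma A.3.** Let $w=v_1\cdots v_m$, where each $v_i$ is nonempty and $(\eta,C)$-shrinkable, and $\eta+3\zeta\le1$. Suppose $\varphi(v_i)\preceq e$ for all $i$, and $e\preceq\varphi(w)$. Then $w$ is $(\eta+19\zeta,\ 22\sigma^2C/\zeta^2)$-shrinkable.

*Proof.* Let $k=\lceil\sigma/\zeta\rceil+1$. If $m<2k$, concatenation suffices. Otherwise choose a residue class modulo $k$ whose factors $v_i$ have total length at most $|w|/k\le\zeta|w|$. Call these factors $s_1,\dots,s_h$, and write

$$w=y_0s_1y_1\cdots s_hy_h,\qquad2\le h\le2|w|/k.$$

Each inner $y_j$ consists of $k-1$ factors, and $y_0,y_h$ consist of at most $k-1$.

Write $\varphi(s_j)=a_jb_j$ with $a_j\in\mathbf Me$ and $b_j\in e\mathbf M$. For $1\le j<h$, the element $g_j=b_j\varphi(y_j)a_{j+1}$ lies in the finite monoid $e\mathbf Me$, whose identity is $e$. Since $e\preceq\varphi(w)\preceq g_j$, we have $e=xg_jy$ for some $x,y\in e\mathbf Me$. One-sided inverses in a finite monoid are two-sided, so $g_j$ is invertible in $e\mathbf Me$.

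For $j=1,\dots,h-1$ in turn, replace $(a_{j+1},b_{j+1})$ by $(a_{j+1}g_j^{-1},\,g_jb_{j+1})$, using the current value of $g_j$. This preserves the products $a_jb_j$ and makes every $g_j$ equal to $e$.

Replace each $s_j$ by $\bar a_j\bar e\,\bar e\,\bar b_j$, which has the same pattern. The result is

$$\tilde w=(y_0\bar a_1\bar e)\,u_1\cdots u_{h-1}\,(\bar e\,\bar b_hy_h),\qquad u_j=\bar e\,(\bar b_jy_j\bar a_{j+1})\,\bar e.$$

Each of these $h+1$ pieces is $(\eta,(k+3)C)$-shrinkable, and $|u_j|\ge k-1\ge\sigma/\zeta$. Apply Lemma A.2, and use $k+3\le2\sigma/\zeta$ and $N^2\le\sigma$. This shows that $\tilde w$ is $(\eta+3\zeta,\ 22\sigma^2C/\zeta^2)$-shrinkable.

Finally, $\varphi(\tilde w)=\varphi(w)$, and

$$M_{\tilde w}\ge M_w-\sum_j|s_j|\ge M_w-\zeta|w|,\qquad|\tilde w|\le|w|+4\sigma h\le(1+8\zeta)|w|.$$

So a shrinking of $\tilde w$ with factor $\theta$ is also one of $w$, with extra error at most $16\zeta\theta|w|$. □

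*Proof of Theorem 5.2.* Put $\zeta=\eta/(19(N^2+1))$. Let $I_j$ be the set of $x\in\mathbf M$ such that $x\preceq e$ for some idempotent $e$ of rank at most $j$. Then $I_{N^2}=\mathbf M$ and $I_{-1}=\emptyset$.

We show by downward induction that every word with pattern outside $I_j$ is $(\eta_j,C_j)$-shrinkable, where

$$\eta_{N^2}=0,\quad C_{N^2}=\sigma,\qquad\eta_{j-1}=\eta_j+19\zeta,\quad C_{j-1}=50\sigma^3C_j/\zeta^2.$$

The case $j=N^2$ is vacuous. For the inductive step, suppose $\varphi(w)\notin I_{j-1}$.

Let $D$ be the set of $x$ such that $x\preceq e$ but $e\not\preceq x$, for some idempotent $e$ of rank at most $j$. This set is downward closed and does not contain the identity. By Lemma A.1, its idempotents have rank less than $j$.

A product of $\sigma+1$ elements of $D$ lies in $I_{j-1}$. Indeed, two prefix products coincide, so some prefix product satisfies $x=xy$ with $y\in D$. Then $x$ lies below an idempotent power of $y$, and that power is in $D$.

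Repeatedly remove from $w$ its shortest prefix with pattern in $D$. This can happen at most $\sigma$ times. So $w$ is a concatenation of at most $\sigma$ letters and at most $\sigma+1$ words with pattern outside $D$.

Let $z$ be one of these words. Repeatedly remove its shortest nonempty prefix with pattern in $I_j$, to obtain $z=v_1\cdots v_mv'$. Each piece consists of at most one letter together with a word that is empty or has pattern outside $I_j$. So each piece is $(\eta_j,2C_j)$-shrinkable.

If $m\ge1$, choose idempotents $e_i$ of rank at most $j$ with $\varphi(v_i)\preceq e_i$. Since $\varphi(z)\preceq e_i$ and $\varphi(z)\notin D$, we have

$$e_i\preceq\varphi(z)\preceq\varphi(v_1\cdots v_m)\preceq e_1.$$

So Lemma A.3 applies with $e=e_1$. In all cases $z$ is $(\eta_{j-1},46\sigma^2C_j/\zeta^2)$-shrinkable. Concatenation completes the inductive step.

At the end, $\eta_{-1}=\eta$. Since $\sigma\ge16$ and $1/\zeta\le7\sigma/\eta$, each step multiplies the constant by at most $(\sigma^4/\eta)^2$. Thus $C_{-1}\le\sigma(\sigma^4/\eta)^{2N^2+2}\le(\sigma^4/\eta)^{3N^2}$. □

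## A.3 From Objectives to Words

Fix $\mathcal R,s,t$, and write $\Lambda_T$ and $\kappa$ for the loss and the rate.

**Lemma A.4.** Either $\kappa\le B$, or $\Lambda_T=\infty$ for some $T\le n2^n$.

*Proof.* If every trajectory feasible from $s$ has a related trajectory feasible from $t$, then (V3) gives $\Lambda_T\le BT$. Otherwise take a shortest $x$ with no such partner. Its indicator has infinite loss.

To each prefix of $x$, associate its last state and the set of last states of its feasible partners. These pairs are distinct, since a repetition could be cut out. Hence $|x|\le n2^n$. □

A *tile* of length $\ell$ is a triple $b=(p,X,p')$, where $X\subseteq Z^\ell$ is a nonempty set of trajectories that are feasible from $p$ and end in $p'$. Let $\mathcal R(X)|_{q'}$ be the set of members of $\mathcal R(X)$ that end in $q'$. The matrix of the tile is

$$M_b(q,q')=\log\frac{V_p(X)}{V_q(\mathcal R(X)|_{q'})}\ \in[-B\ell,B\ell]\cup\{\infty\}.$$

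A *chain* is a word of tiles in which each tile starts where the previous one ends. For a chain $w$, put $f_q(w)=\min_{q'}M_w(q,q')$, where $M_w$ is the min-plus product. Let

$$g(T)=5n\log(BT+2).$$

**Lemma A.5.** Let $T=\ell_1+\dots+\ell_m$, with all $\ell_i\ge1$.

1. Every chain $w$ from $s$ with these tile lengths has $\Lambda_T\ge f_t(w)-m\log n$.
2. Some chain $w$ from $s$ with these tile lengths has $f_t(w)\ge\Lambda_T-m\,g(T)$.

*Proof.* 1. Let the tiles be $(p_i,X_i,p_{i+1})$, and put $E=X_1\cdots X_m$. By (V2), $V_s(E)=\prod_iV_{p_i}(X_i)$. Split $\mathcal R(E)$ according to the states $q_1,\dots,q_m$ at the ends of the blocks. There are $n^m$ parts. With $q_0=t$, each has value $\prod_iV_{q_{i-1}}(\mathcal R(X_i)|_{q_i})$. Subadditivity gives the claim.

2. We first pass from objectives to events. Given $F$ with $V_s(F)>0$, set it to zero on trajectories not feasible from $s$, and scale it to have maximum 1. Its loss does not decrease, and $V_s(F)\ge2^{-BT}$.

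Let $E_k=\{2^{-k-1}<F\le2^{-k}\}$ for $0\le k\le BT$. Outside these sets, $F\le V_s(F)/2$. So some $k$ satisfies

$$2^{-k}V_s(E_k)\ge \frac{V_s(F)}{2(BT+1)}.$$

Also $V_t(F^{\mathcal R})\ge2^{-k-1}V_t(\mathcal R(E_k))$. Since there are finitely many events, one of them has loss at least $\Lambda_T-\log(4(BT+1))$.

Now put $Q=n(BT+2)^{n+1}$. We prove the following claim by induction on $j$. If $E$ is an event on the last $j$ blocks and $V_p(E)>0$, then some chain $w$ from $p$, with those block lengths, satisfies

$$\log\frac{V_p(E)}{V_q(\mathcal R(E))}\le f_q(w)+j\log(4Q)\qquad\text{for all }q\text{ simultaneously.}\tag{4}$$

For $j=0$ both sides are zero. For $j\ge1$, let $x$ range over the initial blocks feasible from $p$. Put

$$v(x)=V_{\mathrm{end}(x)}(E_x),\qquad u_q(x)=V_q(\mathcal R(E_x)).$$

Each of these numbers is zero or lies in $[2^{-BT},1]$. Round the nonzero ones down to powers of two, obtaining $\bar v$ and $\bar u_q$. Group the blocks $x$ with $v(x)>0$ according to $(\mathrm{end}(x),\bar v,(\bar u_q)_q)$. There are at most $Q$ groups. By (V1) and (V2), some group $X$, with last state $p'$, satisfies

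$$V_p(E)\le2Q\,\bar v\,V_p(X).$$

Each $y\in\mathcal R(X)|_{q'}$ is related to some $x\in X$, and then $\mathcal R(E)_y\supseteq\mathcal R(E_x)$. So (V2) gives, for all $q,q'$,

$$V_q(\mathcal R(E))\ge\bar u_{q'}\,V_q(\mathcal R(X)|_{q'}).$$

Fix any $x^*\in X$, and let $b=(p,X,p')$. Since $\bar v\le v(x^*)$ and $\bar u_{q'}\ge u_{q'}(x^*)/2$, we obtain

$$\log\frac{V_p(E)}{V_q(\mathcal R(E))}\le\log(4Q)+M_b(q,q')+\log\frac{v(x^*)}{u_{q'}(x^*)}.$$

Apply the induction hypothesis to $p'$ and $E_{x^*}$, prefix the resulting chain with $b$, and minimize over $q'$. This proves (4).

The total error is at most $m\big(\log(16n)+(n+2)\log(BT+2)\big)\le m\,g(T)$. □

**Lemma A.6.** Suppose $\kappa<\infty$ and $0<\eta\le1$, and let $C=(2^{16n^2}/\eta)^{12n^2}$. For every $T$ there is $T'\le8g(T)C/\eta^2$ with

$$\Lambda_{T'}/T'\ge\Lambda_T/T-16B\eta.$$

*Proof.* Put $\lambda=\Lambda_T/T\in[0,B]$, $L=\lceil g(T)/\eta\rceil$ and $K=C/\eta$. Note that $4KL\le8g(T)C/\eta^2$. If $\lambda\le16B\eta$, take $T'=1$. Otherwise write $T=mL+\ell$ with $1\le\ell\le L$. If $m<K$, take $T'=T$.

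In the remaining case, Lemma A.5 gives a chain $wb$ from $s$ with $f_t(wb)\ge\Lambda_T-(m+1)g(T)$. Here $w$ has $m$ tiles of length $L$, and $b$ has length $\ell$.

Use all tiles of length $L$ as an alphabet. Give the tile $a=(p,X,p')$ a $2n\times2n$ matrix with two diagonal blocks and infinite entries elsewhere. The first block is $(M_a+BL)/(2BL)$. The second has a single finite entry, equal to $0$, at $(p,p')$.

Apply Theorem 5.2 to $w$ with $\theta=K/m$, so that $\Delta=2\eta K$. Because patterns are preserved, the second block ensures that $w'b$ is a chain from $s$. It has at most $(1+3\eta)K$ tiles, so its total length is $T'\le(1+3\eta)KL\le4KL$.

Undoing the normalization gives $M_{w'}\ge\theta M_w-3BL\Delta$ on finite entries. Also $M_b\ge\theta M_b-BL$ on finite entries. Lemma A.5 now yields

$$\Lambda_{T'}\ge\theta\Lambda_T-\theta(m+1)g(T)-3BL\Delta-BL-4K\log n.$$

We have $\theta\Lambda_T\ge\lambda KL$, $\theta(m+1)\le2K$, $\log n\le g(T)\le\eta L$ and $\eta K\ge1$. Hence $\Lambda_{T'}\ge KL(\lambda-13B\eta)$, and

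$$\frac{\Lambda_{T'}}{T'}\ge\frac{\lambda-13B\eta}{1+3\eta}\ge\lambda-16B\eta.\qquad\square$$

*Proof of Theorem 5.1.* Lemma A.4 covers $\kappa=\infty$, so assume $\kappa$ is finite. Put $c=50n^2$ and $H=H(\beta)$.

For $T>H$, apply Lemma A.6 with $\eta=2^{16n^2}T^{-1/c}\le1$. Then

$$C/\eta^2\le T^{(12n^2+2)/c}\le T^{1/4}.$$

Since $B\le T$, we also have $8g(T)\le120n\log T\le960nT^{1/8}\le T^{1/4}$. So $T'\le\sqrt T$.

Repeat until the horizon is at most $H$. Read backwards, the horizons at which the lemma was applied exceed $H,H^2,H^4,\dots$. With $\xi=H^{-1/c}=\beta/(2^{20n^2}B)$, the total error is at most

$$16B\,2^{16n^2}(\xi+\xi^2+\xi^4+\cdots)\le32B\,2^{16n^2}\xi\le\beta.\qquad\square$$

## A.4 Upper Bounds in Theorem 5.3

We need one subroutine. Consider a bipartite graph of exponential size, with adjacency and vertex weights computable in polynomial time. Assume the weights are nonnegative rationals with a common denominator of polynomial length. The *Hall test* asks whether some set of left vertices weighs more than its neighbourhood.

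This test runs in polynomial space. Clear denominators, duplicate each vertex according to its weight, and ask whether a matching saturates the left side. After padding, this is bipartite perfect matching. That problem has uniform circuits of quasi-polynomial size and depth $O(\log^2)$ (Fenner, Gurjar, and Thierauf 2016), so it can be decided in polylogarithmic space.

By Lemma A.4 we may assume $\kappa_0\le B$. Let $H=H(\beta/2)$, and let $L$ be an integer between $9g(H)/\beta$ and $10g(H)/\beta$. Both $\log H$ and $L$ are polynomial. The algorithm guesses $T\le H$ and tries to certify $\Lambda_T>\kappa_0T$. On a yes-instance, Theorem 5.1 provides a $T$ with $\Lambda_T\ge(\kappa_0+\beta/2)T$.

**Short horizons** If $T\le L$, choose a rational $z\in[2^{\kappa_0T},2^{(\kappa_0+\beta/4)T})$ of polynomial length. Accept if some $F$ has $V_s(F)>zV_t(F^{\mathcal R})$.

For an MDP, guess $F$ and compute both values by dynamic programming. Normalizing as in Lemma A.5 gives $V_s(F)\ge2^{-BT}$. So rounding $F$ down to polynomially many bits decreases its loss by less than $\beta/8$.

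For a Markov chain, values are linear in $F$. Integrating over level sets shows that events suffice, so this is a Hall test.

**Long horizons** If $T>L$, split $T$ into $m=\lceil T/L\rceil\le2T/L$ blocks of length at most $L$. Starting from $s$, guess for each block its final state and a matrix $c$ with entries in $\{-BL,\dots,BL\}\cup\{\infty\}$. We apply a test to each guess, with the following two properties for tiles $b$ having the given length and end states.

- It can pass whenever $c=\lfloor M_b\rfloor$ for some tile $b$.
- If it passes, then $M_b\ge c-\log(2n^2)$ for some tile $b$.

Let $f$ be the least entry in row $t$ of the min-plus product of the guessed matrices. Accept if

$$f-m\lceil\log(2n^3)\rceil>\kappa_0T.$$

This is sound by Lemma A.5(1). It is complete by Lemma A.5(2), since the total overhead is at most $2m\,g(H)<\beta T/2$.

For an MDP, the test guesses the tile and computes its matrix. The whole algorithm then runs in nondeterministic exponential time.

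For a Markov chain with trajectory laws $P_q$, we use a Hall test for the block from $p$ to $p'$.

- The left vertices are the feasible blocks $x$ from $p$ to $p'$ that have no related feasible block from $q$ to $q'$ whenever $c(q,q')=\infty$. The weight of $x$ is $2n^2P_p(x)$.
- The right vertices are the pairs $(q,y)$ with $c(q,\mathrm{end}(y))<\infty$. The weight of $(q,y)$ is $2^{c(q,\mathrm{end}(y))}P_q(y)$.
- There is an edge when $x\mathcal Ry$.

If $c=\lfloor M_b\rfloor$ for $b=(p,X,p')$, the neighbourhood of $X$ weighs at most $n^2P_p(X)$, so the test passes. Conversely, any set that outweighs its neighbourhood defines a tile with $M_b\ge c-\log(2n^2)$.

Only a state, a counter and one row of the running product need to be stored. Savitch's theorem therefore gives polynomial space. □

## A.5 Lower Bounds in Theorem 5.3

**Markov chains** Universality is PSPACE-complete for nondeterministic automata over $\{0,1\}$ in which every state accepts (Kao, Rampersad, and Shallit 2009). Given such an automaton, build a chain that runs in rounds. A round has $k-1$ waiting steps with reward 3, followed by one step that emits reward 0, 1 or 2. Emitting 2 is absorbing, and both initial states have reward 3.

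From $s$, each emission is uniform. From $t$, each round chooses uniformly among emitting 2 and following an outgoing transition of the automaton, whose letter is then emitted. The constant $B$ does not depend on $k$. Take $k=2B$, so that every feasible trajectory of length $T$ has probability at least $2^{-T/2}$.

Use the base metric $\rho$. If the automaton is universal, the two states have the same feasible reward sequences, so both rates for $\mathcal R_0$ are at most $1/2$. Otherwise $\kappa_\varepsilon(s,t)=\infty$ for every $\varepsilon<1$. Accordingly, $d_*^\rho(s,t)\le1/2$ or $d_*^\rho(s,t)\ge1$.

**MDPs** We use the following consequence of Ben-Sasson and Viola (2014). For any language in NEXP, an input can be converted in polynomial time into query maps $q_1,\dots,q_h$ on random strings $\omega$, and a decision circuit. Each output bit of each $q_i$ is a constant, a bit of $\omega$, or its negation. A proof $\Pi$ assigns a bit to each position, and the circuit reads the bits $\Pi(q_i(\omega))$. On yes-instances some proof is always accepted. On no-instances every proof is accepted with probability at most $1/2$.

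We may assume $h$ is a power of two. Put $\mu=1/(2h)$ and $\xi=\mu/4$. Note that each set $q_j^{-1}(q)$ is a subcube or is empty.

From $s$, the process waits $T_1$ steps, writes a word of polynomial length $T_2$ over $\Gamma=\{0,1,*,\bot\}$, and is absorbed. The word contains two *runs*, each with the following fields in order:

1. a random string $\omega$;
2. answer bits $b_1,\dots,b_h$, chosen by actions;
3. a random index $i\le h$, written in binary;
4. $h$ slots, filled by actions.

A run is *correct* if the circuit accepts its answers and each slot $j$ contains the subcube $q_j^{-1}(q_i(\omega))$, followed by $b_i$. Subcubes are written over $\{0,1,*\}$, and the empty set is written with $\bot$. The *literal* of the run is $(q_i(\omega),b_i)$.

The word ends with auxiliary symbols chosen by actions. The Cook–Levin construction gives polynomially many forbidden patterns, each fixing the symbols at a constant number of positions. The auxiliary symbols can be chosen to avoid all these patterns exactly when both runs are correct. Call a word *valid* if it avoids them all.

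From $t$, the process follows the same schedule but writes subsets of $\Gamma$. Writing steps are related when the symbol belongs to the subset. Waiting steps are related to each other, as are absorbed steps, and actions are ignored. The first writing action from $t$ selects a mode.

- *Check* a chosen forbidden pattern. Write the corresponding singletons at its positions, and $\Gamma$ elsewhere.
- *Count.* With probability $1-\xi$, write $\emptyset$ throughout. Otherwise choose a run and a slot uniformly. In that slot write $\{z,*\}$ for independent fair bits $z$, and write $\Gamma$ elsewhere.

Both processes need only polynomially many states.

Let $\nu(q)$ be the probability that $q_i(\omega)=q$ for uniform $i$ and $\omega$. For a set $U$ of literals, put $\nu(U)=\sum_{(q,z)\in U}\nu(q)$. Fix $T\ge T_1+T_2$. Let $E$ be a set of valid feasible trajectories, and let $U_1,U_2$ be the sets of literals that occur in its two runs. Then

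$$P_{\rm count}(\mathcal R(E))=\tfrac\xi4\big(\nu(U_1)+\nu(U_2)\big).\tag{5}$$

On a yes-instance, let $E$ consist of the valid trajectories whose answers follow an always-accepted proof. Then $V_s(E)=1$. No check succeeds, and (5) gives $V_t(\mathcal R(E))=\xi/2$. So $\Lambda_T\ge\ell$, where $\ell=\log(2/\xi)$.

On a no-instance, let $\alpha(U)$ be the largest probability of producing a correct run with literal in $U$. Let $\nu_1$ be the mass of positions that have at least one literal in $U$, and $\nu_2$ the mass of those that have both. Then $\nu(U)=\nu_1+\nu_2$ and $\alpha(U)\le\nu_1$.

Choose a proof $\Pi$ that agrees with $U$ wherever $U$ has exactly one literal. For at least half of the strings $\omega$, any accepted answers must differ from $\Pi$ somewhere. The answers are chosen before $i$, so $\alpha(U)\le1-\mu+\nu_2$.

If $\nu_2\le\mu/2$, then $\alpha(U)^2\le(1-\mu/2)\nu(U)$. Otherwise $\nu(U)\ge\alpha(U)+\mu/2$. In both cases $\alpha(U)^2\le\nu(U)/(1+\mu/2)$. By (5),

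$$V_s(E)\le\alpha(U_1)\alpha(U_2)\le\frac{\alpha(U_1)^2+\alpha(U_2)^2}{2}\le\frac{2}{\xi(1+\mu/2)}\,P_{\rm count}(\mathcal R(E)).$$

For an arbitrary objective $F$, integrate this inequality over the level sets of its valid part. Every invalid feasible $x$ is matched with certainty by a check, so $F(x)\le V_t(F^{\mathcal R})$ for such $x$. Subadditivity gives

$$2^{\Lambda_T}\le\frac{2}{\xi(1+\mu/2)}+1\le\frac2\xi\Big(1-\frac\mu5\Big).$$

Hence $\Lambda_T\le\ell-\mu/5$.

The loss is zero for $T\le T_1$. It is nondecreasing in $T$, since an objective may ignore the last step. Choose a polynomially bounded $T_1\ge10\ell T_2/\mu$. Then yes-instances have

$$\kappa\ge\frac{\ell}{T_1+T_2}\ge\frac{\ell-\mu/10}{T_1},$$

while no-instances have $\kappa\le(\ell-\mu/5)/T_1$. The gap is inverse polynomial. □

## A.6 Corollaries

*Proof of Corollary 5.3.1.* The algorithm of Section A.4 accepts only if $\kappa>\kappa_0$, and it accepts whenever $\kappa\ge\kappa_0+\beta$. Running it on a grid of thresholds in $[0,B]$ approximates each rate in (1). By Lemma A.4, the threshold $B$ detects infinite rates. The hardness claim was proved in Section A.5. □

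*Proof of Corollary 5.4.* 1. Let $\|\cdot\|$ be the sum of the entries, and scale the family so that each $\|A_a\|\le1$. Use the matrices as actions. From index $i$, action $a$ leads to $j$ with probability $A_a(i,j)$. From a new state $t$, it leads to $j$ with probability $\sum_iA_a(i,j)$. All remaining mass goes to a sink.

Add an absorbing state $s$, and relate $(a,s)$ to $(a,j)$ for every index $j$. Playing a fixed action word $w$ from $t$ avoids the sink with probability $\|A_w\|$. This gives $\Lambda_T\le-\log\min_{|w|=T}\|A_w\|$, with equality for the indicator of a minimizing word. So $2^{-\kappa}$ is the lower spectral radius. By Theorem 5.1, the products of length at most $H(\beta)$ determine it to within a factor $2^\beta$.

2. Put $\eta=\beta/4$ and $K=C/\eta$, with $C$ as in Theorem 5.2. Suppose $|w|\ge K$ and $\lambda=f(w)/|w|>\beta$. Shrink $w$ with factor $K/|w|$. This gives a word with $|w'|\le(1+2\eta)K$ and $f(w')\ge(\lambda-2\eta)K>0$, so $f(w')/|w'|\ge\lambda-\beta$.

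Hence words of length at most $3K$ suffice. They can be guessed letter by letter while storing one vector of numbers of polynomial length. Savitch's theorem and binary search finish the proof. □
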